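# Sharp Rates for the Identification of a Piecewise Smooth Diffusion Coefficient by $H^s$-Regularization of Small Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise smooth coefficient in the main part of an elliptic equation with positive source is recovered from one state, measured in $L^2$ with error $\delta$. The domain and the interfaces are smooth. The dimension $N\ge2$ and the contrast are arbitrary. For Tikhonov regularization with pointwise bounds and the Slobodeckij norm of order $s\in(0,\frac12)$ we prove the $L^2$-rate $\delta^{s/(1+4s)}$. If $s\le\frac14$, we assume that the exact state has a single critical point, nondegenerate and off the interfaces. If the coefficient is two-valued and part of its interface runs along flow lines coming from the boundary, no choice of the regularization parameter gives a better worst-case rate. We also show that the best exponent of conditional stability at a piecewise smooth coefficient is $2s^2/((1+s)(1+2s))$. The lower bounds are produced by fine laminates.

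**Keywords.** Parameter identification, discontinuous coefficients, Tikhonov regularization, convergence rates, conditional stability, laminates

**Mathematics Subject Classification (2020).** 35R30, 49N45, 65J20, 35B27

## 1. Introduction

We are concerned with the accuracy of the global solutions of the problem

$$
\left.\begin{aligned}
\text{minimize}\quad &J(y,a):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|a\|_{H^s(\Omega)}^2\\
\text{subject to}\quad &-\nabla\cdot(a\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega,\\
&0<a_{\min}\le a\le a_{\max}\ \text{ a.e. in }\Omega .
\end{aligned}\right\}\tag{1}
$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a smooth bounded domain and $g$ is positive and piecewise smooth. The data satisfy $\|y_d-y^\dagger\|_{L^2(\Omega)}\le\delta$, where $y^\dagger$ is the state of a piecewise smooth coefficient $a^\dagger$ with smooth interfaces, lying strictly between the bounds.

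Aßmann and Rösch [2] proposed (1) with $s\in(0,\frac12)$ because $H^s(\Omega)$ then contains coefficients with jumps, and they asked how $s$ should be chosen. For fixed $\alpha$ they proved existence and first-order conditions for all $s>0$, and second-order sufficient conditions under a lower bound on $s$. This leaves open how well (1) identifies a discontinuous coefficient, and how the answer depends on $s$. We prove the following.

- **Stability.** Under an $H^s$-bound on $a$, $0<s<\frac12$, an $L^2$-error $\delta$ in the state implies $\|a-a^\dagger\|_{L^2(\Omega)}\le C\delta^\theta$ with $\theta=\frac{2s^2}{(1+s)(1+2s)}$. This exponent is best possible at every $a^\dagger$ as above (Theorems 2.3 and 4.3).
- **Upper bound.** For $0<s<\frac12$ and suitable $\alpha$, the solutions of (1) converge with the rate $\delta^{s/(1+4s)}$. No source condition and no bound on the contrast is needed. For $s\le\frac14$ we assume that $y^\dagger$ has a single critical point, nondegenerate and off the interfaces (Theorem 3.1).
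- **Lower bound.** Suppose in addition that $a^\dagger$ is two-valued and that part of its interface runs along flow lines of $\nabla y^\dagger$ coming from $\Gamma$. Then there are data for which no $\alpha$ gives a better rate. If the interface is only grazed by a hypersurface of such flow lines, the order still tends to zero with $s$ (Theorem 3.5).

Thus the order of convergence deteriorates as the penalty becomes weaker. In the situation of the sharp lower bound, every $s<\frac12$ is strictly worse than the total variation penalty, for which we obtain $\delta^{1/6}$ (Corollary 3.7). For linear problems in Hilbert scales, in contrast, the order does not depend on the penalty as long as there is no saturation [16].

The loss of stability is a nonlinear effect. At a smooth $a^\dagger$ the linearized problem is stable with exponent $s/(s+2)>\theta$ (Remark 2.4). The mechanism is as follows. One can change the coefficient in a strip of flow lines of width $L$ without changing the state there, provided that the flux is redistributed at the end of the strip. An oblique laminate of period $\lambda$ in a region of cross-section $L\times L$ does this, and it changes the state only by $O(\lambda)$. Strip and laminate have squared $H^s$-norms of order $L^{1-2s}$ and $L^2\lambda^{-2s}$, which agree for $\lambda=L^{1+1/(2s)}$. A coefficient error $L^{1/2}$ then causes a data error of only $\lambda L=L^{2+1/(2s)}$.

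We turn to related work. The closest result is due to Bonito, Cohen, DeVore, Petrova and Welper [3]. They prove Hölder stability with respect to $H^1_0$-data for coefficients in $H^1$, for coefficients in $H^s$, $s>\frac12$, under further conditions, and for piecewise constants on a fixed partition. They also ask for the best exponents. We answer the version of this question with $L^2$-data, small $s$, and one piecewise smooth coefficient. Jin and Zhou [13] obtain the rate $\delta^{1/4}$ for the $H^1$-penalty and regular $a^\dagger$. For smooth coefficients the known estimates correspond to a loss of two derivatives, see [7] and, in a statistical setting, [18]. Rates under source conditions are found in [6] and, for total variation, in [10]. Differentiability questions related to [2] are studied in [1].

Several of our tools are borrowed. The test function in Theorem 2.3 is a mollified form of the one in [3], and the commutator estimates follow [4, 5]. Inequality (10) is a variational source condition in the sense of [11], verified by a splitting of scales as in [12]. Oscillating coefficients as counterexamples go back to Murat [15]. Reading the state equation as a transport equation for $a$ is classical [17].

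Section 2 fixes the notation and proves conditional stability. Section 3 contains the convergence rates, which are the main result. The laminates are constructed in Section 4.

## 2. Conditional stability

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2$ and $L^\infty$. For $0<s<1$ we equip $H^s(\Omega)$ with the Slobodeckij norm

$$\|u\|_s^2=\|u\|^2+\int_\Omega\int_\Omega\frac{|u(x)-u(x')|^2}{|x-x'|^{N+2s}}\,dx\,dx'$$

and the associated inner product $(\cdot,\cdot)_s$. We also use $\|u\|_*=\|u\|_\infty+\|u\|_{BV(\Omega)}$. The set of $a\in H^s(\Omega)$ that obey the bounds is $A_{ad}$, and $S(a)\in H_0^1(\Omega)$ is the state of $a$. Problem (1) has a global solution by [2, Theorem 2.3]. Three exponents will recur:

$$\gamma=\frac{(1+s)(1+2s)}{2s},\qquad \theta=\frac s\gamma,\qquad \nu=2+\frac1{2s}=\gamma+\frac12-s. \tag{2}$$

The following assumption holds throughout. Smooth means $C^\infty$.

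**(A1)** $\Sigma\subset\Omega$ is a compact smooth hypersurface without boundary, possibly empty or disconnected. The functions $a^\dagger$ and $g$ are *piecewise smooth*, that is, smooth up to the boundary in each component of $\Omega\setminus\Sigma$. Moreover, $\inf g>0$ and $a_{\min}<\inf a^\dagger\le\sup a^\dagger<a_{\max}$. If $\Sigma\neq\emptyset$, then $s<\frac12$.

Strictness of the bounds is used only for the lower estimates. Constants $c,C>0$ may depend on $\Omega$, $s$, the data in (A1) and fixed auxiliary objects.

The state $y^\dagger=S(a^\dagger)$ is continuous and piecewise smooth, and its normal flux is continuous across $\Sigma$ [14, Chapter 4]. By the strong maximum principle and Hopf's lemma [8], $y^\dagger>0$ in $\Omega$ and $\nabla y^\dagger\ne0$ on $\Gamma$. Hence

$$a^\dagger|\nabla y^\dagger|^2+gy^\dagger\ge c\quad\text{a.e. in }\Omega. \tag{3}$$

We need some standard properties of $H^s(\Omega)$, see [9, Section 1.4]. Multiplication by a piecewise smooth function is bounded; this is where $s<\frac12$ enters. So is composition with a bi-Lipschitz map of $\Omega$ onto itself, and

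$$\|uv\|_s\le C(\|u\|_\infty\|v\|_s+\|v\|_\infty\|u\|_s). \tag{4}$$

Reflection extends $u$ to a compactly supported function $U$ on $\mathbb R^N$, boundedly in $L^2$, $L^\infty$ and $H^s$. Let $U_\rho=\eta_\rho*U$, where $\eta_\rho$ is an even mollifier of radius $\rho$. Then

$$
\begin{gathered}
\sup_{|h|\le\rho}\|U(\cdot+h)-U\|+\|U-U_\rho\|+\rho\|\nabla U_\rho\|\le C\rho^s\|u\|_s,\\
\|U_\rho\|_s+\rho\|\nabla U_\rho\|_s\le C\|u\|_s.
\end{gathered}\tag{5}
$$

All these properties also hold for $\|\cdot\|_*$ in place of $\|\cdot\|_s$, with $s=\frac12$ and any $\Sigma$. In that case the first estimate comes from $\|U(\cdot+h)-U\|^2\le2|h|\,\|U\|_\infty\|U\|_{BV}$.

With $a\in A_{ad}$, $a\ne a^\dagger$, we associate

$$k=a-a^\dagger,\qquad w=S(a)-y^\dagger,\qquad m=\|k\|_s,\qquad \ell=(\|w\|/m)^{1/\gamma}.$$

Subtraction of the two state equations gives

$$\int_\Omega k\nabla y^\dagger\cdot\nabla v\,dx=-\int_\Omega a\nabla w\cdot\nabla v\,dx\qquad\forall v\in H_0^1(\Omega). \tag{6}$$

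**Lemma 2.1.** *Every $\Phi\in H^s(\Omega)^N$ satisfies $|\int_\Omega\Phi\cdot\nabla w\,dx|\le Cm\ell^{1+2s}\|\Phi\|_s$.*

*Proof.* We may assume $w\neq0$. Extend $\Phi$, write $\Phi=(\Phi-\Phi_\rho)+\Phi_\rho$, and integrate by parts in the second term. With $\rho=\|w\|/\|\nabla w\|$, (5) gives

$$\Big|\int_\Omega\Phi\cdot\nabla w\,dx\Big|\le C\|\Phi\|_s\|w\|^s\|\nabla w\|^{1-s}.$$

We apply this to $\Phi=k\nabla y^\dagger$ and take $v=w$ in (6). The result is $\|\nabla w\|^{1+s}\le Cm\|w\|^s$. Therefore

$$\|w\|^s\|\nabla w\|^{1-s}\le Cm(\|w\|/m)^{2s/(1+s)}=Cm\ell^{1+2s}.\qquad\square$$

The flux $a^\dagger\nabla y^\dagger$ may jump across $\Sigma$. A change of variables removes the jump.

**Lemma 2.2.** *There is a piecewise smooth bi-Lipschitz map $\Theta$ of $\bar\Omega$ onto itself, equal to the identity on $\Sigma$ and outside a prescribed neighborhood of $\Sigma$, such that*

$$\sigma=\det(D\Theta)\,(D\Theta)^{-1}\big((a^\dagger\nabla y^\dagger)\circ\Theta\big)$$

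*is Lipschitz continuous. Put $u=(k/a^\dagger)\circ\Theta$. Every continuous, piecewise smooth $\varphi$ with $\varphi|_\Gamma=0$ satisfies*

$$\Big|\int_\Omega u\,\sigma\cdot\nabla\varphi\,dx\Big|\le Cm\ell^{1+2s}\big(\|\nabla\varphi\|_s+m\|\nabla\varphi\|_\infty\big). \tag{7}$$

*Proof.* Let $\mathbf n$ be a unit normal of $\Sigma$ and let $a_\pm$ be the traces of $a^\dagger$. Take a smooth nonincreasing cutoff $\chi_0$ on $[0,\infty)$ with $\chi_0(0)=1$ and small support. For $\xi\in\Sigma$ and small $\pm\tau\ge0$ set

$$\Theta(\xi+\tau\mathbf n)=\xi+\tau\Big[1-\Big(1-\frac{a_{\min}}{a_\pm(\xi)}\Big)\chi_0(|\tau|)\Big]\mathbf n,$$

and extend by the identity. The new normal coordinate has $\tau$-derivative at least $a_{\min}/a_{\max}$, so $\Theta$ is bi-Lipschitz.

On $\Sigma$, the one-sided derivative $D\Theta$ fixes tangent vectors and multiplies $\mathbf n$ by $a_{\min}/a_\pm$. Thus $\sigma$ has tangential part $a_{\min}\nabla_\Sigma y^\dagger$ and normal part $a^\dagger\partial_{\mathbf n}y^\dagger$. Both agree on the two sides. Being continuous and piecewise smooth, $\sigma$ is Lipschitz.

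The integral in (7) equals the left side of (6) for $v=\varphi\circ\Theta^{-1}$. We apply Lemma 2.1 to $\Phi=a^\dagger\nabla v+k\nabla v$ and use (4) and $|k|\le a_{\max}$. $\square$

We put $\hat y=y^\dagger\circ\Theta$. The change of variables gives

$$\sigma\cdot\nabla\hat y=\det(D\Theta)\,(a^\dagger|\nabla y^\dagger|^2)\circ\Theta,\qquad -\nabla\cdot\sigma=\det(D\Theta)\,g\circ\Theta.$$

**Theorem 2.3.** *Assume (A1). Every $a\in A_{ad}$ satisfies*

$$\|a-a^\dagger\|\le C\|a-a^\dagger\|_s^{1-\theta}\,\|S(a)-y^\dagger\|^\theta,\qquad \theta=\frac{2s^2}{(1+s)(1+2s)}. \tag{8}$$

*For $a\in BV(\Omega)$ obeying the bounds, (8) holds with $\|\cdot\|_*$ in place of $\|\cdot\|_s$ and $\theta=\frac16$.*

*Proof.* (i) *The test function.* Let $U$ extend $u$, let $0<\rho\le1$, and put $\varphi=\hat yU_\rho$. Then $\|\nabla\varphi\|_s\le Cm/\rho$ and $\|\nabla\varphi\|_\infty\le C/\rho$. Hence the integral in (7) is at most $Cm^2\ell^{1+2s}/\rho$. It equals

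$$\int_\Omega UU_\rho\,\sigma\cdot\nabla\hat y\,dx+\int_{\mathbb R^N}U\,V\cdot\nabla U_\rho\,dx,$$

where $V=\hat y\sigma$, extended by zero, is Lipschitz on $\mathbb R^N$.

(ii) *The commutator.* The kernel $K(x,x')=(V(x)-V(x'))\cdot\nabla\eta_\rho(x-x')$ is symmetric, bounded by $C\rho^{-N}$, and supported in $|x-x'|\le\rho$. Also $\int K(x,x')\,dx'=-(\nabla\cdot V)_\rho(x)$. Symmetrization yields

$$
\begin{aligned}
\int U\,V\cdot\nabla U_\rho\,dx&=\frac12\iint U(x)U(x')K\,dx\,dx'\\
&=-\frac12\int(U^2)_\rho\,\nabla\cdot V\,dx-\frac14\iint(U(x)-U(x'))^2K\,dx\,dx'.
\end{aligned}
$$

By (5), the last term is $O(\rho^{2s}m^2)$. Both $(U^2)_\rho$ and $UU_\rho$ differ from $U^2$ by $O(\rho^sm\|k\|)$ in $L^1$. Consequently,

$$\int_\Omega u\,\sigma\cdot\nabla\varphi\,dx=\frac12\int_\Omega u^2(\sigma\cdot\nabla\hat y-\hat y\,\nabla\cdot\sigma)\,dx+O(\rho^sm\|k\|+\rho^{2s}m^2).$$

(iii) *Choice of $\rho$.* By (3) and Young's inequality,

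$$\|k\|^2\le Cm^2\big(\rho^{2s}+\ell^{1+2s}/\rho\big).$$

If $0<\ell\le1$, the choice $\rho=\ell$ gives $\|k\|\le Cm\ell^s$, which is (8). If $\ell=0$, we let $\rho\to0$. If $\ell>1$, the claim is trivial.

So far we have used only properties that $\|\cdot\|_*$ shares with $s=\frac12$. This proves the second assertion. $\square$

**Remark 2.4.** Let $\Sigma=\emptyset$ and replace $w$ by the linearized state $w'=S'(a^\dagger)k$. The integral in step (i) then equals $\int w'\,\nabla\cdot(a^\dagger\nabla\varphi)\,dx=O(\|w'\|\rho^{s-2}m)$. Steps (ii) and (iii) give

$$\|k\|\le C\|k\|_s^{2/(s+2)}\|w'\|^{s/(s+2)}.$$

We have $\theta<s/(s+2)$ for every $s<1$. Nevertheless, Theorem 4.3 shows that $\theta$ cannot be improved.

## 3. Convergence rates

In this section $0<s<\frac12$. A point of $\Sigma$ counts as a critical point of $y^\dagger$ if a one-sided gradient vanishes there. We use the following assumption.

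**(A2)** Either $s>\frac14$, or $y^\dagger$ has exactly one critical point $x_0$, with $x_0\notin\Sigma$ and $D^2y^\dagger(x_0)$ negative definite.

### 3.1. Upper bound

The argument rests on the estimate

$$|(a^\dagger,k)_s|\le C\Big[r^{1-2s}+r^{-2s}\rho^{1/2}\|k\|+\Big(\frac\ell\rho\Big)^{1+2s}m\,\big(m+\rho^{1/2-s}\big)\Big]\quad(0<r\le\rho). \tag{9}$$

It is established in Lemma 3.3 below. We first draw its consequences.

**Theorem 3.1.** *Assume (A1), (A2) and $0<s<\frac12$. Let $\|y_d-y^\dagger\|\le\delta$ and $\alpha=\delta^{2(1+s)(1+2s)/(1+4s)}$. Then every global solution $\bar a$ of (1) satisfies*

$$\|\bar a-a^\dagger\|\le C\delta^{\frac s{1+4s}},\qquad \|\bar a-a^\dagger\|_s\le C\delta^{\frac{s(1-2s)}{1+4s}}.$$

*Proof.* (i) *A variational source condition.* We claim that every $a\in A_{ad}$ satisfies

$$2|(a^\dagger,k)_s|\le\tfrac12m^2+C\|w\|^{(1-2s)/\nu}. \tag{10}$$

If $k\ne0$, then $w\neq0$ by (8). Define $L$ and $\mu$ by $\|w\|=L^\nu$ and $m=\mu L^{1/2-s}$. By (2) and (8),

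$$\ell=\mu^{-1/\gamma}L,\qquad \|k\|\le C\mu^{1-\theta}L^{1/2}.$$

Now (9) with $r=\rho=L$ gives

$$|(a^\dagger,k)_s|\le CL^{1-2s}\big[1+\mu^{1-\theta}+\mu^{\frac{1-s}{1+s}}(\mu+1)\big].$$

All powers of $\mu$ lie in $[0,2)$, so Young's inequality proves (10).

(ii) *The rate.* Take $a=\bar a$, and now put $L=\delta^{1/\nu}$, so that $\alpha=L^{2\gamma}$. Comparison with $a^\dagger$ gives

$$\|S(\bar a)-y_d\|^2+\alpha m^2\le\delta^2+2\alpha|(a^\dagger,k)_s|.$$

With (10) and $\alpha L^{1-2s}=\delta^2$ we obtain

$$\|w\|^2+\alpha m^2\le4\delta^2+C\delta^2(\|w\|/\delta)^{(1-2s)/\nu}.$$

Hence $\|w\|\le C\delta$ and $m\le CL^{1/2-s}$. Finally, (8) yields $\|k\|\le CL^{1/2}$. Since $L=\delta^{2s/(1+4s)}$, these are the asserted bounds. $\square$

For $s\le\frac14$, the proof of (9) requires a stability estimate in a weak norm.

**Lemma 3.2.** *Let the second alternative of (A2) hold, and choose $\Theta$ equal to the identity near $x_0$. Let $\rho>0$ be small. Suppose that $\|f\|_*\le C$ and that $|f|\le C\rho^{2s}$ in a fixed neighborhood of $x_0$. Then*

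$$\Big|\int_\Omega uf\,dx\Big|\le C\Big[\rho^{1/2}\|k\|+\rho^{-1}\ell^{1+2s}m\,\big(m+\rho^{1/2-s}\big)\Big]. \tag{11}$$

*Proof.* (i) *The flow.* Extend $\sigma$ to a bounded Lipschitz field on $\mathbb R^N$, and let $X_t$ be its bi-Lipschitz flow. Since $\sigma$ points inward on $\Gamma$, the domain is forward invariant.

The matrix $D\sigma(x_0)=a^\dagger(x_0)D^2y^\dagger(x_0)$ is negative definite. As $N\ge2$, so is $(\nabla\cdot\sigma)I-D\sigma^T$ at $x_0$. On a small ball $B_0$ about $x_0$, the symmetric part of the latter matrix is therefore at most $-cI$, and $(x-x_0)\cdot\sigma\le-c|x-x_0|^2$.

The function $\hat y$ is nondecreasing along trajectories and grows at a rate at least $c$ in $\Omega\setminus B_0$. Thus every trajectory in $\Omega$ enters $B_0$ within a fixed time and then tends to $x_0$ exponentially. For initial points in $B_0$,

$$\partial_t\operatorname{cof}DX_t=\big((\nabla\cdot\sigma)I-D\sigma^T\big)(X_t)\,\operatorname{cof}DX_t.$$

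It follows that $|\operatorname{cof}DX_t|\le Ce^{-ct}$ a.e. in $\Omega$ for $t\ge0$.

(ii) *A transport equation.* Set $f$ to zero in $B_{2\rho}(x_0)$ and within distance $C_1\rho$ of $\Gamma$, and mollify at scale $\rho$. The result $f_0\in C_c^\infty(\Omega)$ satisfies $\|f_0\|_*\le C$ and $\|f-f_0\|\le C\rho^{1/2}$. Since $\hat y$ is comparable to the distance from $\Gamma$, we can fix $C_1$ so that trajectories starting in $\operatorname{supp}f_0$ keep distance at least $2\rho$ from $\Gamma$. Define

$$P=\int_0^\infty f_0\circ X_{-t}\,dt.$$

A change of variables gives

$$\|\nabla(f_0\circ X_{-t})\|_{L^1}=\|(\operatorname{cof}DX_t)\nabla f_0\|_{L^1}\le Ce^{-ct}.$$

So the integral converges in $W_0^{1,1}(\Omega)$, and $\sigma\cdot\nabla P=f_0$. A trajectory spends bounded time in $\Omega\setminus B_0$, and time $O(|\log\rho|)$ in $B_0\setminus B_\rho(x_0)$. Hence $|P|\le C(1+\rho^{2s}|\log\rho|)$, and altogether $\|P\|_*\le C$.

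(iii) *Mollification.* We have $P_\rho\in C_c^\infty(\Omega)$, and $(\sigma\cdot\nabla P_\rho-(f_0)_\rho)(x)$ equals

$$\int(P(x')-P(x))\big[(\sigma(x)-\sigma(x'))\cdot\nabla\eta_\rho(x-x')+(\nabla\cdot\sigma)(x')\,\eta_\rho(x-x')\big]\,dx'.$$

The bracket is $O(\rho^{-N})$. Thus (5) for $\|\cdot\|_*$ gives $\|\sigma\cdot\nabla P_\rho-f\|\le C\rho^{1/2}$. In the same way,

$$\|\nabla P_\rho\|+\rho\|D^2P_\rho\|\le C\rho^{-1/2},\qquad \|\nabla P_\rho\|_\infty\le C\rho^{-1}.$$

Interpolation yields $\|\nabla P_\rho\|_s\le C\rho^{-1/2-s}$. Now (7) with $\varphi=P_\rho$ proves (11). $\square$

**Lemma 3.3.** *Under (A1), (A2) and $s<\frac12$, estimate (9) holds for all $a\in A_{ad}\setminus\{a^\dagger\}$.*

*Proof.* Put $d=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$. For $|x-x'|<d(x)$ we have $|a^\dagger(x)-a^\dagger(x')|\le C|x-x'|$. Since $d^{-2s}$ is integrable and $k$ is bounded, Fubini's theorem gives

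$$(a^\dagger,k)_s=\int_\Omega Fk\,dx,\qquad F(x)=a^\dagger(x)+2\int_\Omega\frac{a^\dagger(x)-a^\dagger(x')}{|x-x'|^{N+2s}}\,dx',\qquad |F|\le Cd^{-2s}. \tag{12}$$

The set $\{d<\rho\}$ has measure at most $C\rho$. Splitting it at $d=r$, we find

$$\int_{\{d<\rho\}}|k|d^{-2s}\,dx\le C\big(r^{1-2s}+r^{-2s}\rho^{1/2}\|k\|\big). \tag{13}$$

If $s>\frac14$, or if $\rho$ exceeds a fixed constant, the integral over $\{d\ge\rho\}$ is at most $C\rho^{1/2-2s}\|k\|$, and (9) follows.

In the remaining case we write $F=F_1+F_2$, where $F_1$ is the contribution of $|x-x'|<\rho$ to the integral. Then

$$|F_1|\le C\big(d^{-2s}1_{\{d<\rho\}}+\rho^{1-2s}\big),$$

so (13) takes care of $F_1$. With $K(h)=|h|^{-N-2s}1_{\{|h|\ge\rho\}}$ we have

$$F_2=a^\dagger+2a^\dagger(K*1_\Omega)-2K*(1_\Omega a^\dagger).$$

Hence $\|F_2\|_*\le C(1+\|K\|_{L^1})\le C\rho^{-2s}$. Moreover, $F_2$ is bounded near $x_0$, uniformly in $\rho$. Lemma 3.2 therefore applies to $f=\rho^{2s}\det(D\Theta)\,(a^\dagger F_2)\circ\Theta$. Since $\int F_2k\,dx=\rho^{-2s}\int uf\,dx$, we obtain (9). $\square$

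### 3.2. Lower bound

A *flow box* is the image $G$ of a smooth embedding $\Psi:[0,T]\times[0,1]^{N-1}\to\bar\Omega$ with the following properties:

- $G$ meets $\Sigma$ only in points $\Psi(\tau,z)$ with $z_1=0$ and $\tau<T$;
- $y^\dagger(\Psi(\tau,z))=\tau$, and $\partial_\tau\Psi$ is parallel to $\nabla y^\dagger$.

On $\Sigma$, all functions are understood as limits from within $G$. Thus $G$ consists of flow lines that start on $\Gamma$. We call the face $z_1=0$ its *wall*. By Hopf's lemma, there are flow boxes near every point of $\Gamma$.

We consider a two-valued coefficient $a^\dagger=a_0+a_11_\omega$, where $a_1\ne0$ and $\omega\Subset\Omega$ is a smooth open set with boundary $\Sigma$. We distinguish two kinds of tangency.

**(T1)** $\Sigma$ contains a nonempty, relatively open part of the wall of a flow box.

**(T2)** Every flow line in the wall of some flow box meets $\Sigma$.

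In the plane, (T2) describes a single flow line that comes from $\Gamma$ and grazes the inclusion. In either case the penalty can be lowered at very little cost in the data. The proof of this fact is postponed to Section 4.

**Lemma 3.4.** *Let $a^\dagger$ be two-valued. Assume (T1) and put $\beta=0$, or assume (T2) and $s<\frac14$ and put $\beta=\frac12$. There are $c_1,L_0>0$ such that for each $L\in(0,L_0]$ some $b_L\in A_{ad}$ satisfies*

$$\|S(b_L)-y^\dagger\|\le L^{2+\frac\beta2+\frac{1-\beta}{2s}},\qquad \|b_L\|_s^2\le\|a^\dagger\|_s^2-c_1L^{1-2s+2\beta}. \tag{14}$$

**Theorem 3.5.** *Assume (A1) and $0<s<\frac12$, and let $a^\dagger$ be two-valued. In each of the following cases, for every small $\delta>0$ there are data with $\|y_d-y^\dagger\|\le\delta$ such that the stated bounds hold for all $\alpha>0$ and all global solutions $\bar a$ of (1).*

1. *Under (T1) and (A2),*
$$\|\bar a-a^\dagger\|\ge c\,\delta^{\frac s{1+4s}},\qquad \|\bar a-a^\dagger\|_s\ge c\,\delta^{\frac{s(1-2s)}{1+4s}}.$$
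2. *Under (T2) and $s<\frac14$, we have $\|\bar a-a^\dagger\|\ge c\,\delta^{8s}$.*

The data do not depend on $\alpha$. So the theorem applies to every parameter choice rule, even to one that knows $a^\dagger$.

*Proof.* The quantities $k,w,m,\ell$ refer to $\bar a$.

(i) *Comparison in the first case.* Put $L=\delta^{1/\nu}\le L_0$ and $y_d=S(b_L)$. Given $\alpha$, let

$$R=\min\big\{L_0,\ \max\{L,\ (c_1\alpha/8)^{1/(2\gamma)}\}\big\}.$$

If $R=L$, then $S(b_R)=y_d$. If $R>L$, then

$$\|S(b_R)-y_d\|^2\le4R^{2\nu}=4R^{2\gamma}R^{1-2s}\le\tfrac12c_1\alpha R^{1-2s}.$$

In both cases, comparison of $\bar a$ with $b_R$ gives

$$\|S(\bar a)-y_d\|^2+\alpha m^2+\tfrac12c_1\alpha R^{1-2s}\le2\alpha|(a^\dagger,k)_s|. \tag{15}$$

(ii) *A priori bounds.* By (15) and (10),

$$\|S(\bar a)-y_d\|^2+\tfrac\alpha2m^2\le C\alpha\|w\|^{(1-2s)/\nu}.$$

If $R<L_0$, then $\alpha\le CR^{2\gamma}$. Together with $\delta\le R^\nu$ this implies $\|w\|\le CR^\nu$. For $R=L_0$ the same bound holds, because the states are uniformly bounded. It follows that

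$$m\le CR^{1/2-s},\qquad m\ell^{1+2s}=m^{\frac{1-s}{1+s}}\|w\|^{\frac{2s}{1+s}}\le CR^{3/2+s}.$$

(iii) *The error.* Let $M\ge1$. We insert (9), with $r=R/M$ and $\rho=MR$, into (15):

$$R^{1-2s}\le C\big(M^{2s-1}+M^{-1/2-3s}\big)R^{1-2s}+CM^{1/2+2s}R^{1/2-2s}\|k\|.$$

For large fixed $M$ the first term is absorbed, and $\|k\|\ge cR^{1/2}$. Then (8) and $\|w\|\le CR^\nu$ give $m\ge cR^{1/2-s}$. Since $R\ge L$, the first assertion follows.

(iv) *The second case.* Define $L$ by $\delta=L^{(1+9s)/(4s)}$ and take $y_d=S(b_L)$. Then $\|\bar a\|_s\le\|b_L\|_s$ for every $\alpha$. Formula (12) does not require (A2), and $F\in L^2(\Omega)$ for $s<\frac14$. Therefore

$$c_1L^{2-2s}\le2|(a^\dagger,k)_s|\le2\|F\|\,\|k\|.$$

Finally, $L^{2-2s}=\delta^{8s(1-s)/(1+9s)}\ge\delta^{8s}$. $\square$

**Example 3.6.** The assumptions can be met in every dimension $N\ge2$. Let $\Omega$ be the unit ball, $y_0=1-|x|^2$, $a_{\min}<a_0<a_{\max}$ and $0\notin\bar\omega$. Choose $h\in C^\infty(\bar\omega)$ with $h=0$ and $\partial_{\mathbf n}h=\partial_{\mathbf n}y_0$ on $\Sigma$. The function

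$$y^\dagger=y_0-\frac{a_1}{a_0+a_1}\,h\,1_\omega$$

satisfies the transmission conditions and is the state for $g=2Na^\dagger+a_11_\omega\Delta h$. For small $|a_1|$, (A1) and (A2) hold for all $s<\frac12$, with $x_0=0$. Outside $\omega$ the flow lines are radial.

If $\omega\subset\{x_N<0\}$ has a flat face in $\{x_N=0\}$, then (T1) holds. If $\omega$ is a ball, then (T2) holds, with a piece of the tangent cone from the origin as the wall.

**Corollary 3.7.** *Assume (A1) and $\|y_d-y^\dagger\|\le\delta$. Pose (1) in $BV(\Omega)$, with the total variation $|Da|(\Omega)$ in place of $\|a\|_s^2$ and with $\alpha=\delta^2$. Then every global solution satisfies $\|\bar a-a^\dagger\|\le C\delta^{1/6}$.*

*Proof.* Comparison with $a^\dagger$ gives $\|\bar a\|_*\le C$ and $\|S(\bar a)-y^\dagger\|\le C\delta$. Apply Theorem 2.3. $\square$

Note that $s/(1+4s)$ increases to $\frac16$ as $s\uparrow\frac12$.

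## 4. Laminated coefficients

We prescribe an oscillating state and compute its coefficient exactly from a transport equation.

Let $G$ be any flow box. We regard $z=(z_1,z')$ as a function on $G$, so that $\nabla y^\dagger\cdot\nabla z_j=0$. For $N=2$ the variable $z'$ is absent. Fix $x_*=\Psi(\tau_*,0,z_*')$, where $z_*'\in(0,1)^{N-2}$ and $\tau_*\in(0,T)$ exceeds all values of $y^\dagger$ on $G\cap\Sigma$.

The vectors $\nabla z_j$ are linearly independent. For either sign we can therefore choose $\xi\in\mathbb R^{N-1}$ such that the phase $t=y^\dagger-\tau_*+\xi\cdot(z-z(x_*))$ satisfies

$$\nabla t\cdot\nabla z_1=\pm1,\qquad \nabla t\cdot\nabla z_j=0\quad(j\ge2)\qquad\text{at }x_*. \tag{16}$$

Then $(t,z)$ are coordinates on $G$, and $\nabla t\cdot\nabla y^\dagger=|\nabla y^\dagger|^2>0$.

Fix nonzero smooth functions $\zeta$, compactly supported in $(0,\frac12)$, and $\chi$, supported near $z_*'$. For a small constant $c_0$ we consider parameters

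$$n\in\mathbb N,\qquad nL\le c_0,\qquad \sqrt L\le\varepsilon\le c_0,\qquad 0<\lambda\le\varepsilon L, \tag{17}$$

and we put

$$w=\varepsilon\lambda\,W\sin(t/\lambda),\qquad W=\zeta(t/L)\,\chi(z')\sum_{j=1}^n\zeta(z_1/L-j).$$

The set $E=\operatorname{supp}W$ has measure at most $CnL^2$. It lies in any prescribed neighborhood of $x_*$ if $\operatorname{supp}\chi$ and $c_0$ are small. The set

$$E'=\{x\in G:\ z(x)\in z(E),\ t(x)\le L\}$$

consists of $n$ strips that join $E$ to $\Gamma$, and $|E'|\le CnL$. It avoids $\Sigma$ and meets $\partial G$ only on $\Gamma$. Constants do not depend on the parameters in (17).

**Lemma 4.1.** *There is $k\in C^\infty(\bar\Omega)$, supported in $E'$, such that $b=a^\dagger+k$ obeys the bounds and $S(b)=y^\dagger+w$. Moreover, $\|k\|_\infty\le C\varepsilon$ and*

$$
\begin{gathered}
\|w\|^2\le Cn\varepsilon^2\lambda^2L^2,\qquad \|\nabla k\|_{L^1}\le Cn(\varepsilon^2+\varepsilon L^2/\lambda),\\
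\|k\|_s^2\le Cn\big(\varepsilon^4L^{1-2s}+\varepsilon^2L^2\lambda^{-2s}\big).
\end{gathered}\tag{18}
$$

*Proof.* (i) *The transport equation.* We work in the coordinates $(t,z)$, with $dx=\mathcal J\,dt\,dz$. Put $y=y^\dagger+w$ and

$$q_0=\mathcal Ja^\dagger|\nabla y^\dagger|^2,\qquad q=\mathcal Jb\,\nabla y\cdot\nabla t,\qquad Y_j=\frac{\nabla w\cdot\nabla z_j}{\nabla y\cdot\nabla t}.$$

The denominator is bounded below, because $|\nabla w|\le C\varepsilon$. The equation $\nabla\cdot(b\nabla y)=\nabla\cdot(a^\dagger\nabla y^\dagger)$ reads

$$\partial_tq+\nabla_z\cdot(qY)=\partial_tq_0. \tag{19}$$

We solve (19) backward in $t$, with $q=q_0$ for $t\ge L$. This defines $b$ on $G$. Since $Y$ is supported in $E$, we have $b=a^\dagger$ in $G\setminus E'$, and we extend $b$ by $a^\dagger$. Then $y$ solves the state equation for $b$ in $\Omega$.

(ii) *Averaging.* We write $f=O_L(\kappa)$ if $|\partial_z^jf|\le C_j\kappa L^{-j}$ for all orders $j\ge0$. By (17),

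$$w=O_L(\varepsilon^2L),\qquad \partial_tw=O_L(\varepsilon),\qquad \nabla_zw=O_L(\varepsilon^2).$$

With $H_j=w\,\nabla t\cdot\nabla z_j/|\nabla y^\dagger|^2$ it follows that

$$Y=O_L(\varepsilon),\qquad H=O_L(\varepsilon^2L),\qquad Y-\partial_tH=O_L(\varepsilon^2).$$

The map $z\mapsto\tilde z=z-H(t,z)$ is a diffeomorphism. It transforms the characteristic equation $\dot z=Y$ into

$$\dot{\tilde z}=Y-\partial_tH-(D_zH)Y=O_L(\varepsilon^2).$$

The right side vanishes for $t\notin[0,L]$. We rescale $t$ and $z$ by $L$ and apply Gronwall's lemma. This shows that the flow $Z_{t,t'}$ of $Y$ from time $t'$ to time $t$ satisfies $Z_{t,t'}-\mathrm{id}=O_L(\varepsilon^2L)$.

Let $\mathcal T_{t,t'}f=(f\circ Z_{t',t})\det DZ_{t',t}$. For smooth $f$ we get $\mathcal T_{t,t'}f-f=O_L(\varepsilon^2)$. Duhamel's formula

$$q(t)=\mathcal T_{t,L}\,q_0(L)-\int_t^L\mathcal T_{t,t'}\,\partial_tq_0(t')\,dt'$$

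now gives $q-q_0=O_L(\varepsilon^2)$ for $0\le t\le L$. By (19), $\partial_t(q-q_0)$ is bounded by $C\varepsilon/L$ and vanishes outside $E$. Hence the bound on $q-q_0$ holds in all of $G$.

(iii) *The norms.* Write $k=k_1+k_2$ with

$$k_1=\frac{q-q_0}{\mathcal J|\nabla y^\dagger|^2},\qquad k_2=-\frac{q\,\nabla w\cdot\nabla t}{\mathcal J|\nabla y^\dagger|^2\,\nabla y\cdot\nabla t}.$$

Then

$$|k_1|\le C\varepsilon^21_{E'},\qquad L|\nabla k_1|\le C(\varepsilon^21_{E'}+\varepsilon1_E),\qquad |k_2|+\lambda|\nabla k_2|\le C\varepsilon1_E.$$

In particular, $b$ obeys the bounds if $c_0$ is small. Using $L\le\varepsilon^2$, we find

$$\|k_1\|^2+L^2\|\nabla k_1\|^2\le Cn\varepsilon^4L,\qquad \|k_2\|^2+\lambda^2\|\nabla k_2\|^2\le Cn\varepsilon^2L^2.$$

The inequality $\|v\|_s\le C\|v\|^{1-s}\|v\|_{H^1}^s$ yields the last estimate in (18). The other two follow by integrating the pointwise bounds. $\square$

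The next lemma shows that the laminate has a mean effect of order $\varepsilon^2$ with a definite sign.

**Lemma 4.2.** *Let $P$ be smooth on $G\cap\{z_1>0\}$ and vanish on $\Gamma$. Suppose that $\nabla t\cdot\nabla P\ge p_0>0$ and $|\nabla P|+L|D^2P|\le p_1$ on $E$. Then*

$$\int_\Omega k\,\nabla y^\dagger\cdot\nabla P\,dx\ge c\,n\varepsilon^2L^2p_0-C\,n\varepsilon\lambda L\,p_1. \tag{20}$$

*Proof.* Put $Q=\nabla t\cdot\nabla P/|\nabla y^\dagger|^2$. We use (6) with $a=b$ and $v=P-wQ$, cut off outside a neighborhood of $E'$. This gives

$$
\begin{aligned}
\int k\nabla y^\dagger\cdot\nabla P\,dx={}&\int bQ|\nabla w|^2dx+\int k\nabla w\cdot(Q\nabla y^\dagger-\nabla P)\,dx\\
&+\int w\,\nabla\cdot(a^\dagger\nabla P)\,dx+\int w\,(k\nabla y^\dagger+b\nabla w)\cdot\nabla Q\,dx.
\end{aligned}
$$

All integrands on the right are supported in $E$, and

$$\nabla w=\varepsilon W\cos(t/\lambda)\nabla t+O(\varepsilon\lambda/L).$$

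Since $\lambda/L\le c_0$ is small, the first integral is at least $cn\varepsilon^2L^2p_0$. The vector $Q\nabla y^\dagger-\nabla P$ is orthogonal to $\nabla t$, and $|w|\le C\varepsilon\lambda$. Thus the other three integrands are $O(\varepsilon\lambda p_1/L)$. As $|E|\le CnL^2$, (20) follows. $\square$

**Theorem 4.3.** *Assume (A1). Estimate (8) is false for every exponent in $(\theta,1]$. If $s\le\frac12$, then for each $M>0$ there is $c>0$ such that, for all small $\delta$, some $b\in A_{ad}$ satisfies*

$$\|b-a^\dagger\|_s\le M,\qquad \|S(b)-y^\dagger\|\le\delta,\qquad \|b-a^\dagger\|\ge c\,\delta^\theta.$$

*The same holds for coefficients in $BV(\Omega)$ obeying the bounds, with $\|\cdot\|_*$ and $\theta=\frac16$.*

In particular, no reconstruction method has a better uniform rate on these balls.

*Proof.* Take a flow box near $\Gamma$ and the plus sign in (16). Fix a small $\varepsilon$ and put $\lambda=L^{1+1/(2s)}$.

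Let $P=y^\dagger\psi(z_1/L)$, where $\psi$ is smooth and $1$-periodic with $\psi'=1$ on $[0,\frac12]$. For small $L$, Lemma 4.2 applies with $p_0=c/L$ and $p_1=C/L$. The function $\nabla y^\dagger\cdot\nabla P=|\nabla y^\dagger|^2\psi(z_1/L)$ is bounded, so $\|k\|_{L^1}\ge c\varepsilon^2nL$. With $|E'|\le CnL$ and (18) we obtain

$$\|k\|\ge c\varepsilon^2(nL)^{1/2},\qquad \|k\|_s\le C\varepsilon(nL)^{1/2}L^{-s},\qquad \|w\|\le C\varepsilon(nL)^{1/2}L^{\gamma-s}.$$

Taking $n=1$ and $L\to0$, we see that an exponent $\theta'\le1$ in (8) must satisfy $\gamma\theta'\le s$.

For the second assertion, choose $L=\delta^{1/\gamma}$, $n=\lfloor L^{2s-1}\rfloor$ and $C\varepsilon\le\min\{1,M\}$. For the last one, choose $L=\delta^{1/3}$, $\lambda=L^2$ and $n=1$. Then $\|k\|_*\le C\varepsilon$ by Lemma 4.1. $\square$

It remains to supply the coefficients used in Section 3.2.

*Proof of Lemma 3.4.* We use the flow box from (T1) or (T2) and take $n=1$. Under (T1), we choose $z'_*$ so that its flow line passes through the open part of the wall contained in $\Sigma$. The variable $z'$ is restricted to a small compact neighborhood of $z_*'$.

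(i) *The function $F$.* The box lies outside $\omega$. Let $\mathbf n$ be the outer normal of $\omega$. For $z_1>0$, (12) and the divergence theorem give

$$F(x)=a_0-2a_1\int_\omega\frac{dx'}{|x-x'|^{N+2s}},\qquad \nabla F(x)=2a_1\int_\Sigma\frac{\mathbf n(x')}{|x-x'|^{N+2s}}\,d\mathcal H^{N-1}(x').$$

Thus $|D^jF|\le Cd^{-j-2s}$ for $j\le2$.

At a point of contact, the wall is tangent to $\Sigma$ and $\mathbf n\cdot\partial_{z_1}\Psi>0$. By compactness, $\mathbf n(x')\cdot\partial_{z_1}\Psi(\tau,z)\ge c$ whenever $x'\in\Sigma$ and $|x'-\Psi(\tau,z)|\le c$. Therefore

$$\operatorname{sign}(a_1)\,\partial_{z_1}(F\circ\Psi)\ge c\,(d\circ\Psi)^{-1-2s}-C.$$

(ii) *The test function.* Define

$$P(\Psi(\tau,z))=-\int_0^\tau\frac{F}{|\nabla y^\dagger|^2}(\Psi(\tau',z))\,d\tau',\qquad I(z)=\int_0^Td(\Psi(\tau,z))^{-1-2s}\,d\tau.$$

Then $\nabla y^\dagger\cdot\nabla P=-F$ and $P=0$ on $\Gamma$.

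On a flow line through $E$ we have $L\le z_1\le2L$, and hence $d\ge cL$. Moreover, $d\le CL$ on a $\tau$-interval of length $cL^\beta$. Under (T1) this is clear. Under (T2) it holds because, along a flow line in the wall, $d$ vanishes to second order at the contact point. Consequently,

$$cL^{\beta-1-2s}\le I\le CL^{-1-2s}.$$

In particular, $I\to\infty$ as $L\to0$. All contact points are passed before $E$ is reached. For small $L$, step (i) therefore gives on $E$, in the coordinates $(\tau,z)$,

$$|\nabla P|+L|D^2P|\le CI,\qquad |\partial_\tau P|\le C,\qquad -\operatorname{sign}(a_1)\,\partial_{z_1}P\ge cI.$$

We take the sign $-\operatorname{sign}(a_1)$ in (16). If $E$ is close enough to $x_*$, then

$$\nabla t\cdot\nabla P=|\nabla y^\dagger|^2\partial_\tau P+\sum_j(\nabla t\cdot\nabla z_j)\,\partial_{z_j}P\ge cI\quad\text{on }E.$$

Now (12) and Lemma 4.2 yield

$$-(a^\dagger,k)_s\ge c\,\varepsilon^2L^{1-2s+\beta}-C\varepsilon\lambda L^{-2s}. \tag{21}$$

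(iii) *Choice of the parameters.* For a small constant $\kappa>0$, put

$$\varepsilon^2=\kappa L^\beta,\qquad \lambda^{2s}=L^{1+2s}/\varepsilon^2.$$

In both cases,

$$\frac{\lambda}{\varepsilon L^{1+\beta}}=C_\kappa L^{\frac{1-\beta}{2s}-\frac{3\beta}2}\to0\qquad(L\to0).$$

So (17) holds for small $L$, and the last term in (21) can be absorbed. By (18), $\|k\|_s^2\le C\varepsilon^4L^{1-2s}$. Hence

$$\|b\|_s^2-\|a^\dagger\|_s^2=2(a^\dagger,k)_s+\|k\|_s^2\le-(c\kappa-C\kappa^2)L^{1-2s+2\beta}.$$

We fix $\kappa$ so that the bracket is positive. Also,

$$\|w\|\le C\varepsilon\lambda L\le C_\kappa L^{2+\frac\beta2+\frac{1-\beta}{2s}}.$$

Replacing $L$ by a fixed small multiple of $L$ gives (14). $\square$

## 5. Conclusion

Under (A1) and (A2), problem (1) with $0<s<\frac12$ identifies a piecewise smooth coefficient at any contrast with order $s/(1+4s)$. For two-valued coefficients satisfying (T1) this order is exact in the worst case over the data, whatever the choice of $\alpha$. For worst-case accuracy, the order $s$ should therefore be taken as large as possible within this range. At the endpoint, the total variation penalty attains the order $\frac16$.

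We have not determined whether (A2) can be dropped for $s\le\frac14$, nor the exact order for interfaces that are only grazed by the flow. Penalties with $s\ge\frac12$ for discontinuous $a^\dagger$ are not treated here.
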